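# Equilibrium selection by the default value of independent adaptive learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

An independent adaptive learner rates each action by its average payoff in a sample of $K$ recent plays, and gives unsampled actions a very negative default value $-M$. In this paper we ask whether the choice of $M$ matters. We show that, under Boltzmann exploration, the ratio $M/K$ decides which equilibrium is played in the long run. In generic two-player potential games, the learners select the equilibrium of greatest welfare among those whose potential well is deeper than $M/K$. A version of this rule holds in every weakly acyclic two-player game. We also treat contract games with any number of players. With two or three players, the learners maximize total payoff subject to a floor on the lowest payoff, and maximize the lowest payoff when no contract meets the floor. We close with examples in which the selected equilibrium is neither efficient nor a potential maximizer.

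## 1 Introduction

Games that model coordination usually have several Nash equilibria, some much better for the players than others. To evaluate a learning rule in such a game, one needs to know which equilibrium it favors. This is hard to foresee for *independent learners* [3], who observe only their own actions and payoffs.

Melo and Lopes [12] adapted the adaptive play of Young [18] to such learners. Each player samples $K$ of its last $m$ plays and averages the payoffs obtained with each action. An action missing from the sample receives a large negative value. Melo and Lopes treat the size of this value as immaterial and set it to $-\infty$, and their experiments use Boltzmann exploration. However, the Boltzmann rule never chooses an action valued at $-\infty$. If the rule is applied to these estimates, the default must be a finite number $-M$, which someone has to choose.

The closest earlier analysis is that of Josephson and Matros [9], who study the same sampling rule with payoff-independent mistakes, so that no default appears. They show that long-run play lies in minimal sets closed under better replies, and give a payoff-dominance condition under which one such set is selected. Josephson [8] adds other types of learner and finds that the sample size decides between risk dominance and Pareto dominance in $2\times2$ games.

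Other rules are known to select by a single criterion. Log-linear learning selects potential maximizers [2], as does its payoff-based version due to Marden and Shamma [10]. Pradelski and Young [14] and Marden, Young and Pao [11] use internal moods and payoff-dependent exponents to select efficient equilibria and efficient joint actions, respectively. Wang and Wu [17] obtain max–min selection from value-dependent exploration. Bilancini and Boncinelli [1] and Mohammadi et al. [13] exhibit parameters that switch the selection between payoff-dominant and maximin conventions. In contract games, Young [19] obtains the Kalai–Smorodinsky solution and Hwang et al. [7] the egalitarian one.

In this paper, we determine how the selection depends on $M$ over its whole range, apart from finitely many windows of bounded width. The answer is a *constrained* optimum: welfare is maximized among the equilibria that pass a robustness test at level $M/K$. Efficient selection and potential maximization are the two ends of this family, and arbitrarily many other equilibria can be selected in between. In contract games, the criterion becomes utilitarianism with a floor, the principle most often chosen in the experiments of Frohlich, Oppenheimer and Eavey [5]. To our knowledge, neither constrained criterion has previously been derived from a learning process.

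## 2 Background

This section collects the definitions we need and the theorem on perturbed Markov chains on which the proofs rest.

### 2.1 Games and equilibria

Let $\Gamma=(N,(\mathcal A_k),(r_k))$ be a finite game with $N\ge2$ players, each having at least two actions, and let $\mathcal A=\times_k\mathcal A_k$. The *welfare* of $x\in\mathcal A$ is $W(x)=\sum_k r_k(x)$. We write $B=\max_{k,x}|r_k(x)|$ and $s^+=\max(s,0)$.

A *deviation* is a pair $(x,y)$ of joint actions that differ for exactly one player $k$. Its *loss* is
$$\ell(x,y)=\big(r_k(x)-r_k(y)\big)^+ .$$
A *strict equilibrium* is a joint action from which every deviation has positive loss. We call $\Gamma$ *weakly acyclic* if every joint action leads to a strict equilibrium through deviations of zero loss. This includes all games that are weakly acyclic in the best-response sense of [12, 18].

A *potential* is a function $\Phi$ with $\Phi(x)-\Phi(y)=r_k(x)-r_k(y)$ for every deviation $(x,y)$ by any player $k$. Following Hajek [6], the *depth* $H(a)$ of a strict equilibrium $a$ is the least $h$ such that some path of deviations leads from $a$ to a higher potential while keeping $\Phi\ge\Phi(a)-h$. A maximizer of $\Phi$ has infinite depth.

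### 2.2 Forests

Without a potential, the role of depth is played by forests, in the manner of Freidlin and Wentzell [4]. A *forest* $F$ is an acyclic set of deviations with at most one edge leaving each joint action. Its *roots* $R(F)$ are the joint actions with no outgoing edge. For $\mu\ge0$, put
$$\Lambda_\mu(F)=\sum_{(x,y)\in F}\ell(x,y)+\mu\,|R(F)|,\qquad V(\mu)=\min_F\Lambda_\mu(F).$$
A forest attaining the minimum is *$\mu$-optimal*. The function $V$ is concave and piecewise linear, with integer slopes. Its breakpoints, together with $0$, are the *critical values* of the game. Beyond the last critical value the slope is $1$, so every optimal forest has a single root.

### 2.3 Stochastic stability

Let $P^\varepsilon$ be irreducible aperiodic Markov chains on a finite set, converging to $P^0$ as $\varepsilon\to0$. Suppose that each entry is either identically zero or asymptotic to a positive multiple of $\varepsilon^{\rho}$, where $\rho\ge0$ is the *resistance* of that transition. Weight each ordered pair of recurrent classes of $P^0$ by the least total resistance of a path from the first to the second. The following is Theorem 4 of Young [18].

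**Theorem 2.1.** *The stationary distribution of $P^\varepsilon$ converges as $\varepsilon\to0$. The support of the limit is the union of those recurrent classes that are roots of minimum-weight spanning trees, with edges directed toward the root.*

We call the states in this support *stable*.

## 3 Independent adaptive learning with a finite default

In this section we define the process, compute the costs of moving between its conventions, and derive the selection results.

### 3.1 The learning process

Fix integers $K\ge2$ and $m\ge2K$, a number $M>B$ and a temperature $T>0$. In each period, each player $k$ independently draws $K$ of its last $m$ plays, uniformly and without replacement. If action $u$ occurs in the sample, $EP_k(u)$ is its average payoff there. Otherwise $EP_k(u)=-M$. The player then chooses $u$ with probability proportional to $\exp(EP_k(u)/T)$.

The last $m$ joint actions form an irreducible aperiodic Markov chain. The *convention* $x$ is the state in which all of them equal $x$. We study the limit $\varepsilon=e^{-1/T}\to0$ and write
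$$\mu=M/K .$$
Throughout, constants in $O(\cdot)$ depend only on the game, and "large" means larger than a constant depending only on the game.

A *scenario* specifies the samples and actions of all players over finitely many periods. Choosing $u$ *costs* player $k$ the amount $\max_{u'}EP_k(u')-EP_k(u)$, and the cost of a scenario is the sum over its choices. The probability of a scenario is asymptotic to a positive multiple of $\varepsilon^{\text{cost}}$, so resistances are least costs.

An *experiment* is the choice of an unsampled action. It costs $M$ plus the best estimate in the sample, hence at least $M-B$. An *exit* from $x$ is a scenario that leads from convention $x$ to a different convention and visits no convention in between. A *tree rooted at $z$* assigns to each convention other than $z$ a scenario leading to another convention, so that following these scenarios always leads to $z$.

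**Lemma 3.1.** *The stable states are the conventions at which some minimum-cost tree is rooted. Such a tree can be chosen to consist of exits.*

PROOF Conventions are absorbing under $P^0$, because $M>B$. If the last $K$ joint actions all equal $y$, then convention $y$ is reached at no cost by always sampling the last $K$ plays. From any state this situation can be produced at no cost: as $m\ge2K$, each player can reuse its current last $K$ plays as the sample for $K$ periods and repeat one maximizing action. Thus the recurrent classes are the conventions, and Theorem 2.1 applies.

For the second claim, cut each scenario of a tree at the conventions it visits. The exits so obtained connect every convention to the root. They therefore contain a tree with the same root and no greater cost. □

### 3.2 Moving between conventions

A player acting alone pays for one experiment, and then pays its loss repeatedly until it can fill a sample with the new action.

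**Lemma 3.2.** *If $(x,y)$ is a deviation by player $k$, there is a scenario from $x$ to $y$ of cost*
$$c_1(x,y)=M+r_k(x)+(K-1)\,\ell(x,y).$$
*Every exit contains an experiment. If an exit from $x$ to $y$ contains only one, then $(x,y)$ is a deviation and the exit costs at least $c_1(x,y)$.*

PROOF Let everyone sample the last $K$ plays and play $y$. Player $k$ pays $M+r_k(x)$ in the first period and $\ell(x,y)$ in each of the next $K-1$. All other choices are free.

An action absent from a player's memory can be played only by experiment. So an exit begins with an experiment by some player $k$, at cost $M+r_k(x)$. If there is no other, the remaining players play $x_{-k}$ throughout, and $k$ uses only $x_k$ and one new action $y_k$. At the second through $K$th plays of $y_k$, the sample contains $y_k$, since these plays are not experiments. It also contains $x_k$, since fewer than $K$ plays of $y_k$ have occurred. Each of these plays therefore costs $\ell(x,y)$. □

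Players acting together can avoid the cost proportional to $K$.

**Definition 3.1 (Firm joint action).** *A joint action $x$ is* firm *if $r_k(y)<r_k(x)$ whenever $y_k\ne x_k$ and $y$ agrees with $x$ in some coordinate.*

For $N=2$, the firm joint actions are exactly the strict equilibria. Two distinct firm joint actions differ in every coordinate, since otherwise some player would strictly prefer each to the other.

**Lemma 3.3.** *If $x\ne y$ are firm and $W(y)\ge W(x)$, there is a scenario from $x$ to $y$ of cost $NM+W(x)$.*

PROOF Choose $j$ with $r_j(y)\ge r_j(x)$. In period $0$ everyone experiments and $y$ is played, at cost $NM+W(x)$. We show that the rest can be free.

In periods $1,\dots,K-1$, player $j$ samples periods $-(K-1),\dots,0$ and plays $y_j$, which has the best estimate. Each $i\ne j$ samples periods $-K,\dots,-1$ and plays $x_i$. These samples are available because $m\ge2K$.

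From period $K$ on, everyone samples the last $K$ plays and $y$ is played. Player $j$ sees only $y_j$. Player $i\ne j$ sees $y_i$ with payoff $r_i(y)$, and possibly $x_i$ with payoff $r_i(x_{-j},y_j)$. The latter is smaller because $y$ is firm. □

Players might hope to do better by staggering their experiments, so that early experimenters depress the estimates of later ones. The next lemma shows that this saves almost nothing.

**Lemma 3.4.** *Let $x$ be firm and let $K$ and $M$ be large. Every exit from $x$ with at least $N$ experiments costs at least $NM+W(x)-2BN^2/K$.*

PROOF With more than $N$ experiments, the cost is at least $(N+1)(M-B)\ge NM+W(x)$. Assume there are exactly $N$. Let $\delta\in(0,2B]$ be the least of the gaps $r_k(x)-r_k(y)$ in Definition 3.1.

A *departure* is a play of an action other than $x_k$ by a player $k$. We order departures by time, breaking ties arbitrarily. Every exit has at least $m$ of them. The *initial stage* ends with the first period by the end of which every player has departed. If there is no such period, it is the whole exit.

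Consider a period of the initial stage preceded by at most $b<K$ departures. All earlier joint actions agree with $x$ in some coordinate, so $EP_k(u)\le r_k(x)-\delta$ for every sampled $u\ne x_k$. At least $K-b$ sampled plays come from periods in which $x$ was played, so
$$EP_k(x_k)\ge r_k(x)-2Bb/K. \tag{1}$$
Put $b_0=\lfloor\delta K/(4B)\rfloor\le K/2$. Among the first $b_0$ departures of the initial stage, each one that is not an experiment therefore costs at least $\delta/2$.

Let $d$ be the number of departures in the initial stage. If $d\ge b_0$, the exit costs at least $N(M-B)+(b_0-N)\delta/2$, which exceeds $NM+W(x)$ for large $K$.

If $d<b_0$, the initial stage is not the whole exit, so every player departs in it. The players' first departures are the $N$ experiments. By (1), the cost is at least
$$NM+W(x)-\frac{2BNd}{K}+(d-N)\frac\delta2 .$$
For $K\ge4BN/\delta$, this is smallest over $d\ge N$ at $d=N$. □

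### 3.3 Selection in weakly acyclic games

**Theorem 3.1.** *Let $\Gamma$ be weakly acyclic. There is a constant $C$, depending only on $\Gamma$, with the following property. Let $K\ge C$, $m\ge2K$, and $|M-\mu_0K|\ge C$ for every critical value $\mu_0$. Suppose that $N=2$, or that $\mu=M/K$ exceeds every critical value. Then every stable convention $z$ is a strict equilibrium, and there is a $\mu$-optimal forest $F$ such that*
$$z\in\arg\max_{a\in R(F)}W(a).$$

PROOF We first check that all roots of a $\mu$-optimal forest are strict equilibria. If a root $x$ is not, take a simple zero-loss path from $x$ to a strict equilibrium $a$. Delete all edges leaving vertices of this path, including $a$, and insert the path. The result is a forest in which $x$ is no longer a root, which saves $\mu$. If $a$ was not already a root, we pay $\mu$ for it but also save the positive loss of its old edge. In both cases $\Lambda_\mu$ decreases, a contradiction.

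For a forest $F$, write
$$\Psi(F)=\sum_{(x,y)\in F}c_1(x,y)=M\big(|\mathcal A|-|R(F)|\big)+K\sum_{(x,y)\in F}\ell(x,y)+O(1).$$
Let $F^*$ be any $\mu$-optimal forest, and let $b$ maximize $W$ on $R(F^*)$. Realize the edges of $F^*$ by Lemma 3.2. If there are roots other than $b$, then $N=2$ and all roots are firm, so we may join them to $b$ by Lemma 3.3. Hence the minimum tree cost $\Theta$ satisfies
$$\Theta\le\Psi(F^*)+\sum_{a\in R(F^*)\setminus\{b\}}\big(2M+W(a)\big)=M(|\mathcal A|-2)+KV(\mu)+O(1). \tag{2}$$

Now let $z$ be stable, and take a minimum-cost tree of exits rooted at $z$. By Lemma 3.2, its exits with exactly one experiment form a forest $F$, with $z\in R(F)$. The exit from every other root of $F$ has at least two experiments. Thus
$$\Theta\ge\Psi(F)+2(M-B)\big(|R(F)|-1\big)=M(|\mathcal A|-2)+K\Lambda_\mu(F)+O(1).$$
Comparing with (2) gives $\Lambda_\mu(F)-V(\mu)=O(1/K)$.

The critical values divide $[0,\infty)$ into intervals. On the one containing $\mu$, the function $s\mapsto\Lambda_s(F)-V(s)$ is affine and nonnegative, with integer slope. If the slope is nonzero, its value at $\mu$ is at least the distance from $\mu$ to the critical values, which is at least $C/K$. If the slope is zero, its value is $0$ or one of finitely many positive constants. For large $C$, only the value $0$ is compatible with our bound. So $F$ is $\mu$-optimal and its roots are strict equilibria.

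If $F$ has one root, we are done. Otherwise $N=2$, and Lemma 3.4 gives
$$\Theta\ge\Psi(F)+\sum_{a\in R(F)\setminus\{z\}}\big(2M+W(a)\big)-O(1/K).$$
Applying the inequality in (2) with $F^*=F$ yields $W(z)\ge\max_{R(F)}W-O(1/K)$. Since $W$ takes finitely many values, $z$ is a maximizer when $K$ is large. □

In a potential game, the roots can be read directly from the potential.

**Corollary 3.1.** *Suppose also that $\Gamma$ has a potential taking distinct values at distinct strict equilibria. Then the positive critical values are the finite depths. Under the hypotheses of Theorem 3.1, every stable convention solves*
$$\text{maximize } W(a)\ \text{ over strict equilibria } a \text{ with } H(a)>M/K .$$
*In particular, for any $N$, the potential maximizer is the only stable convention when $K\ge C$ and $M\ge KH^*+C$. Here $H^*$ is the largest finite depth, or $0$ if there is none.*

PROOF It suffices to show that, if $\mu>0$ is not a depth, a strict equilibrium $a$ is a root of any given $\mu$-optimal forest exactly when $H(a)>\mu$. The claim about critical values then follows, since the slope of $V$ counts the roots.

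Form an undirected graph on $\mathcal A\cup\{*\}$. Give each deviation $\{x,y\}$ the weight $\min(\Phi(x),\Phi(y))$, and each edge $\{x,*\}$ the weight $\Phi(x)-\mu$. Joining roots to $*$ identifies forests with spanning trees of this graph. Since $\ell(x,y)=\Phi(x)-\min(\Phi(x),\Phi(y))$, the value $\Lambda_\mu(F)$ is $\sum_x\Phi(x)$ minus the weight of the corresponding tree. So optimal forests correspond to maximum spanning trees.

If $H(a)<\mu$, there is a path from $a$ to some $b$ with $\Phi(b)>\Phi(a)$ along which $\Phi>\Phi(a)-\mu$. Close it into a cycle through $*$. The edge $\{a,*\}$ is the unique lightest edge of this cycle, so it lies in no maximum spanning tree.

If $H(a)>\mu$, let $U$ be the component of $a$, under deviations, in $\{\Phi\ge\Phi(a)-\mu\}$. No point of $U$ has higher potential than $a$. No other point of $U$ has equal potential either: it would not be a strict equilibrium, and a zero-loss path from it to a strict equilibrium would rise above $\Phi(a)$ within $U$. Thus $\{a,*\}$ is the unique heaviest edge leaving $U$, and it lies in every maximum spanning tree. □

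### 3.4 Selection in contract games

In a *contract game* [19], all players choose from the same set of contracts. An *agreement* is a joint action $x$ in which all choose the same contract, and it pays $r_k(x)>0$ to each player $k$. Every other joint action is a *disagreement* and pays $0$ to everyone. Agreements are firm.

With three or more players, a proper coalition can break an agreement cooperatively. Each member's departures lower the others' estimates and so make their departures cheaper. As in Sandholm and Staudigl [15], the least cost is the value of a control problem. Here that problem can be solved by sorting.

Write $r_{(1)}(x)\le\dots\le r_{(N)}(x)$ for the ordered payoffs at an agreement, and define
$$\gamma_n(x)=\frac12\int_0^\infty\Big[\Big(1-\sum_{k=1}^n\big(1-r_{(k)}(x)/\lambda\big)^+\Big)^+\Big]^2d\lambda ,$$
$$D_\mu(x)=\min_{1\le n<N}\big(n\mu+\gamma_n(x)\big),\qquad f(x)=\min_{1\le n<N}\frac{\gamma_n(x)}{N-n}.$$
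Direct integration gives $\gamma_1=r_{(1)}$. Also $\gamma_n\ge r_{(1)}/2$, since the integrand equals $1$ for $\lambda\le r_{(1)}$.

**Lemma 3.5.** *Every exit from an agreement $x$ with fewer than $N$ experiments ends at a disagreement. The least cost of such an exit is $KD_\mu(x)+O(1)$.*

PROOF Some player never departs. Hence the exit ends at a disagreement, and every departure earns $0$.

Let $S$ be the set of players who make the first $K$ departures, so that $1\le|S|<N$. Suppose departure number $i+1$, where $0\le i<K$, is made by a player $k$ who made $q$ of the first $i$. Its sample contains at least $K-q$ plays of $x_k$, of which at most $i-q$ earned $0$. This departure therefore costs at least
$$r_k(x)\,\frac{K-i}{K-q}, \tag{3}$$
with $M$ added if $q=0$.

List the numbers $r_k(x)/(K-q)$, for $k\in S$ and $0\le q<K$, in increasing order as $w_0\le w_1\le\cdots$. Different departures use different entries of this list, and the factors $K-i$ decrease. So the exit costs at least $|S|M+G(S)$, where
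$$G(S)=\sum_{i=0}^{K-1}(K-i)\,w_i .$$

Conversely, take any $S$ with $1\le|S|<N$, and let everyone always sample the last $K$ plays. In period $i+1$, for $0\le i<K$, let the owner of $w_i$ alone depart, to a fixed other contract. Each player's entries occur in the order $q=0,1,\dots$, so the departures cost exactly (3), plus $M$ when $q=0$. The other players choose $x$ for free. After $K$ periods all sampled payoffs are $0$, and the last joint action can be repeated for free. This is an exit with at most $|S|$ experiments and cost at most $|S|M+G(S)$.

It remains to estimate $G(S)$. If $S=\{k\}$, then $G(S)=Kr_k(x)$. If $|S|\ge2$, put $\sigma(\lambda)=\sum_{k\in S}(1-r_k(x)/\lambda)^+$, and let $\nu(\lambda)$ count the entries with $Kw_i\le\lambda$. Counting player by player gives $K\sigma\le\nu\le K\sigma+N$. Therefore
$$G(S)=\frac1K\int_0^\infty\sum_{\nu(\lambda)\le i<K}(K-i)\,d\lambda=\frac K2\int_0^\infty\big[(1-\sigma(\lambda))^+\big]^2d\lambda+O(1),$$
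where we used that both integrands vanish for $\lambda\ge2B$. The last integral is nondecreasing in each $r_k(x)$. Among sets of a given size, it is least for the players with the lowest payoffs. Minimizing over the size completes the proof. □

**Theorem 3.2.** *For every $N$-player contract game there is a constant $C$ with the following property. Let $K,M\ge C$, $m\ge2K$, and $|M-Kf(x)|\ge C$ for every agreement $x$. Let $E$ be the set of agreements with $f(x)>M/K$.*

1. *If $E\neq\emptyset$, every stable convention lies in $E$ and maximizes $W$ on $E$.*
2. *If $E=\emptyset$, every stable convention is an agreement that maximizes $D_\mu$ to within $O(1/K)$.*

*For $N\le3$, the set $E$ consists of the agreements paying every player more than $(N-1)M/K$, and in case 2 every stable convention maximizes the lowest payoff.*

PROOF Let $\kappa(y)$ be the least cost of an exit from convention $y$, and put $\Sigma=\sum_y\kappa(y)$. Every tree rooted at $z'$ costs at least $\Sigma-\kappa(z')$. We examine three kinds of convention.

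Let $y$ be a disagreement and $z$ any agreement. Switch to $z$ one player who is not yet playing it. By Lemma 3.2 this costs $M$, and it leads to $z$ or to a disagreement closer to $z$. Every experiment costs at least $M$, so $\kappa(y)=M$.

Let $x$ be an agreement outside $E$. Then $KD_\mu(x)\le NM-C$, while exits with $N$ or more experiments cost at least $NM$. By Lemma 3.5, for large $C$ we have $\kappa(x)=KD_\mu(x)+O(1)<NM$, and a cheapest exit ends at a disagreement.

Let $x\in E$. Then $KD_\mu(x)\ge NM+C$, so Lemmas 3.4 and 3.5 give
$$\kappa(x)\ge NM+W(x)-O(1/K). \tag{4}$$

In case 1, let $z$ maximize $W$ on $E$. Send the disagreements toward $z$, and send the agreements outside $E$ along their cheapest exits. Join the other members of $E$ to $z$ by Lemma 3.3. By (4), this tree costs at most $\Sigma-\kappa(z)+O(1/K)$. Any stable $z'$ therefore satisfies
$$\kappa(z')\ge\kappa(z)-O(1/K)\ge NM+W(z)-O(1/K)>NM,$$
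so $z'\in E$. If $z'\ne z$, Lemma 3.3 also gives $\kappa(z')\le NM+W(z')$. Hence $W(z')=W(z)$ for large $K$.

In case 2, the same construction gives a tree of cost exactly $\Sigma-\kappa(z)$ for every agreement $z$. Agreements have $\kappa>M$, because the first experiment already costs more than $M$. So the stable conventions are the agreements maximizing $\kappa=KD_\mu+O(1)$.

Finally, let $N\le3$. From $\gamma_2\ge r_{(1)}/2$ we get $f=r_{(1)}/(N-1)$. If $E=\emptyset$, then $\mu>r_{(1)}/2$ at every agreement, and the same inequality gives $D_\mu=\mu+r_{(1)}$. Since $r_{(1)}$ takes finitely many values, the last claim follows for large $K$. □

### 3.5 Decaying temperature

Melo and Lopes work with policies that are greedy in the limit with infinite exploration (GLIE) [16]. A standard annealing argument transfers our results to that setting.

**Proposition 3.1.** *Let $T_t=c/\ln(t+1)$ with $c\ge4mN(M+B)$. The resulting policy is GLIE, and from any initial state the probability of being at a stable convention at time $t$ tends to $1$. With probability $1$, every convention is visited infinitely often.*

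PROOF In any $m$ consecutive periods up to time $t$, each sequence of joint actions has conditional probability at least $\alpha_t=|\mathcal A|^{-m}(t+1)^{-1/4}$. The conditional Borel–Cantelli lemma gives the last claim, and with it infinite exploration. The policy is greedy in the limit because $T_t\to0$.

Put $s=\lfloor t^{1/3}\rfloor$. After $s$ steps, the chain with constant temperature $T_t$ is within $(1-\alpha_t)^{\lfloor s/m\rfloor}\to0$ of its stationary distribution in total variation. The transition probabilities are Lipschitz in $1/T$. So replacing the last $s$ temperatures by $T_t$ changes the law at time $t$ by at most a constant multiple of $s^2/t\to0$. Theorem 2.1 completes the proof. □

Thus, with a finite default, the almost sure convergence asserted in [12, Theorem 3.1] does not hold for every GLIE schedule. Under the schedules above, the learners approach the set of stable conventions in probability.

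## 4 Examples

We now apply the theorems to three games. In each, $K$ is large and $M$ lies outside the excluded windows.

### 4.1 Graded stag hunt

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 5, 5 | 2, 4 | 0, 4 |
| **2** | 4, 2 | 4, 4 | 0, 2 |
| **3** | 4, 0 | 2, 0 | 3, 3 |

Figure 1: Payoffs for the graded stag hunt.

The game in Figure 1 has a potential with $\Phi(i,i)=i$ and $\Phi=0$ off the diagonal. Its three strict equilibria have depths $1,2,\infty$ and welfare $10,8,6$. By Corollary 3.1, the learners select $(1,1)$ for $\mu<1$, then $(2,2)$ for $1<\mu<2$, and $(3,3)$ for $\mu>2$. The equilibrium $(2,2)$ is Pareto-dominated by $(1,1)$ and risk-dominated by $(3,3)$.

With $n$ actions, take the same $\Phi$ and $r_k(a)=\Phi(a)+2(n-a_{-k})$. Each of the $n$ strict equilibria is then the only stable convention for some range of defaults.

### 4.2 Three contracts

Let three contracts pay $(1,11)$, $(3,7)$ and $(4,4)$. By Theorem 3.2, the first is selected for $\mu<1$, the second for $1<\mu<3$, and the third for $\mu>3$.

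Now add a third player who is paid the same as the second. The thresholds become $1/2$ and $3/2$, so the second contract is selected at $\mu=3/4$. Yet all three agreements are roots of every $3/4$-optimal forest, since leaving any of them has loss at least $1$, and the first has the greatest welfare. The restriction to two players below the last critical value in Theorem 3.1 therefore cannot be dropped.

With four players, coalitions change the floor itself. For an agreement paying $v$ to everyone, $\gamma_2=(2-2\ln2)v$, and so $f=(1-\ln2)v<v/3$.

### 4.3 Diagonal game

In the diagonal game of [12] with $\psi=0.1$, the common payoff is $1,\,0.9,\,0.9,\,1$ on the diagonal and $0.75$ elsewhere. Subtracting $0.75$ from all payoffs and from the default leaves the process unchanged and produces a contract game. In both cases of Theorem 3.2, only $(1,1)$ and $(4,4)$ can be stable. By symmetry, each has limiting probability $1/2$. The share of $12.5\%$ reported in [12] for each inferior equilibrium after 900 plays thus vanishes in the long run under the conditions considered here.

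## 5 Conclusions

The default value of an independent adaptive learner determines which equilibrium is selected. One player can leave an equilibrium at the price of one experiment and about $K$ repeated losses. All players together can move to a better equilibrium at the price of one experiment each. The first kind of move is governed by depth and the second by welfare, and $M/K$ sets the exchange rate between them. We derived the resulting criterion for weakly acyclic two-player games and for contract games with any number of players.

Our results concern the long run and give no useful rate of convergence. They leave open the bounded windows around the thresholds, ties in the criteria, and general games with three or more players when $M/K$ is below the last critical value.

## References

[1] E. Bilancini and L. Boncinelli. The evolution of conventions under condition-dependent mistakes. *Economic Theory*, 69:497–521, 2020.

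[2] L. E. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5:387–424, 1993.

[3] C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. In *Proc. AAAI'98*, pages 746–752, 1998.

[4] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[5] N. Frohlich, J. A. Oppenheimer, and C. L. Eavey. Choices of principles of distributive justice in experimental groups. *American Journal of Political Science*, 31:606–636, 1987.

[6] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13:311–329, 1988.

[7] S.-H. Hwang, W. Lim, P. Neary, and J. Newton. Conventional contracts, intentional behavior and logit choice: Equality without symmetry. *Games and Economic Behavior*, 110:273–294, 2018.

[8] J. Josephson. Stochastic adaptation in finite games played by heterogeneous populations. *Journal of Economic Dynamics and Control*, 33:1543–1554, 2009.

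[9] J. Josephson and A. Matros. Stochastic imitation in finite games. *Games and Economic Behavior*, 49:244–259, 2004.

[10] J. R. Marden and J. S. Shamma. Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 75:788–808, 2012.

[11] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52:2753–2770, 2014.

[12] F. S. Melo and M. C. Lopes. Convergence of independent adaptive learners. Technical Report RT-603-07, Instituto de Sistemas e Robótica, Lisbon, 2007.

[13] S. Mohammadi, X. Gao, and K. Zhang. Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games. arXiv:2609.08677, 2026.

[14] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75:882–897, 2012.

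[15] W. H. Sandholm and M. Staudigl. Large deviations and stochastic stability in the small noise double limit. *Theoretical Economics*, 11:279–355, 2016.

[16] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

[17] H. Wang and M. Wu. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306, 2026.

[18] H. P. Young. The evolution of conventions. *Econometrica*, 61:57–84, 1993.

[19] H. P. Young. Conventional contracts. *Review of Economic Studies*, 65:773–792, 1998.
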